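# Information cohomology of vector-valued observables and algebraic K-theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute in every degree the information cohomology of Baudot and Bennequin for a structure that combines finite observables with linear observables of unbounded dimension, defined over a subfield $k$ of $\mathbb R$. The laws have Schwartz densities on affine subspaces. The coefficients are the functionals that are Borel and of moderate growth for each fixed direction of the subspace. The answer is the real cohomology of the first delooping of the algebraic K-theory of $k$, divided by the class of $\log|\det|$. The dimension is the contribution of $K_0$, and the differential entropy is the cochain that kills $\log|\det|$. All the higher K-groups, tensored with $\mathbb R$, survive. In particular, Borel's regulators give nonzero information classes in degrees $6,10,14,\dots$

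## 1 Introduction

Baudot and Bennequin [3] attached a cohomology to a category of observables. In degree one its cocycle condition is the chain rule, and for discrete observables the solution is Shannon's entropy. Vigneaux [18,20] considered vector-valued observables and found that the dimension is also a cocycle, whose chain rule is the rank–nullity theorem. For a structure that mixes discrete and vector-valued observables, he showed that every $1$-cocycle is, on laws with a density, a combination of the dimension and the differential entropy. That theorem assumes a suitable class of laws and functionals, whose existence is left open [20, Problems 1 and 2].

Much less is known in higher degrees. Entropy is an infinitesimal version of the dilogarithm [7,8], and the higher information classes have been expected to be polylogarithmic; see [2, Sec. 2.1]. Recently Lazovskiy, Kazantsev and Stasenko [10] proved that moments of the self-information give nonzero classes in degree $n$ for $n$ finite variables, without computing the whole group. We know of no computation beyond degree one for vector-valued observables.

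The rank–nullity theorem is the defining relation of the Grothendieck group $K_0$. We show that the rest of algebraic K-theory is present too, and that it accounts for all the cohomology of the following version of the mixed model:

- the observables are pairs formed by a finite-dimensional space of linear forms, with coefficients in a field $k\subset\mathbb R$, and a finite partition; neither the dimension nor the number of blocks is bounded;
- the laws have Schwartz densities on affine subspaces, so they include the gaussian mixtures of [20];
- the coefficient module $\mathcal F$ consists of the functionals that are Borel and of moderate growth for each fixed direction of the affine subspace.

Let $\mathbb B$ be Waldhausen's delooping of the K-theory of $k$, so that $\pi_{n+1}\mathbb B=K_n(k)$. Let $b\in H^2(\mathbb B;\mathbb R)$ be the class of $\log|\cdot|:K_1(k)=k^\times\to\mathbb R$. Our main result, Theorem 8, is the isomorphism

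$$H^\bullet(\mathbf S,\mathcal F)\;\cong\;H^\bullet(\mathbb B;\mathbb R)/(b).$$

Thus every information class has a representative that depends only on the direction of the support. Such a representative becomes a coboundary exactly when its class is a multiple of $b$, and $b$ is the coboundary of the entropy. The Borel regulators, which are polylogarithmic, are not killed. When $k$ is a number field they provide all the generators of degree greater than two. This gives a precise form, in this model, to the expectation recalled above.

The proof borrows several ideas. The use of universal formulas and of rescaling in Section 4.1 is modelled on Clausen and Scholze's treatment of the Breen–Deligne resolution [15, Lecture IV]. Cocycles built from $f\log\|f\|$ go back to Ribe [14]. Step 2 of Proposition 7 is a variant of Waldhausen's swallowing lemma [16, Sec. 1.6]. The class $b$ expresses the fact that Haar measure is a determinant functor, cf. [6].

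## 2 Some known results about information cohomology and K-theory

Let $\mathbf S$ be a poset of observables. We write $Z\le Z'$ when $Z'$ is finer than $Z$. We suppose that there is a trivial observable $\top$, which is the least element, and that any two observables have a least upper bound $ZZ'$, their joint measurement. Let $\mathcal A_Z$ be the real algebra of the monoid $\{Z':Z'\le Z\}$. A *module* $\mathcal G$ consists of $\mathcal A_Z$-modules $\mathcal G(Z)$ and compatible $\mathcal A_Z$-linear maps $\mathcal G(Z)\to\mathcal G(Z')$ for $Z\le Z'$. Information cohomology is

$$H^n(\mathbf S,\mathcal G)=\operatorname{Ext}^n(\mathbb R,\mathcal G),$$

where observables act on $\mathbb R$ as the identity [3,19]. For the modules considered below the $1$-coboundaries vanish, so $H^1$ is the space of families $\Phi_Z\in\mathcal G(Z)$ such that

$$\Phi_{ZZ'}=\Phi_Z+Z.\Phi_{Z'}.\tag{1}$$

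Let $iS_p$ be Waldhausen's groupoid of diagrams $(A_{ij})_{0\le i\le j\le p}$ of finite-dimensional $k$-vector spaces, with $A_{ii}=0$ and short exact sequences $A_{ij}\to A_{il}\to A_{jl}$. It is equivalent to the groupoid of flags $0=A_0\subset\dots\subset A_p$. The realization $\mathbb B=|iS_\bullet|$ is a connected infinite loop space with $\pi_{n+1}\mathbb B=K_n(k)$ [16, Secs. 1.3 and 1.9]. By the theorem of Milnor and Moore [12, Appendix],

$$H_\bullet(\mathbb B;\mathbb R)=\operatorname{Sym}\Big(\bigoplus_{n\ge0}(K_n(k)\otimes\mathbb R)[n+1]\Big).\tag{2}$$

The right side is the free graded-commutative algebra with $K_n(k)\otimes\mathbb R$ in degree $n+1$, and these generators are primitive. Hence a homomorphism $K_n(k)\to\mathbb R$ defines a primitive class in $H^{n+1}(\mathbb B;\mathbb R)$.

Borel [5] proved the following for a number field $k$ with $r_1$ real and $r_2$ complex places; see also [17, Thm. IV.1.18]. The groups $K_{2j}(k)$, $j\geq1$, are torsion. For $j\ge2$, the rank of $K_{2j-1}(k)$ is $r_1+r_2$ if $j$ is odd and $r_2$ if $j$ is even. Its real dual is spanned by the composites of the regulator $K_{2j-1}(\mathbb C)\to\mathbb R$ with the embeddings of $k$.

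Finally, for a commutative monoid $M$ put $\bar{\mathbb R}[M^n]=\mathbb R[M^n]/\mathbb R[0]$. The spaces $B_n(M)=\bar{\mathbb R}[M^n]$, $n\ge1$, form the reduced bar complex of $M$ with trivial coefficients. The first Eulerian idempotents $e_n\in\mathbb Q[\mathfrak S_n]$ define a projection $e$ of this complex onto the *Harrison complex*; $e_1$ is the identity and $e_2$ is symmetrization. For $M=\mathbb N^s$, the homology of $eB_\bullet(M)$ is $M\otimes\mathbb R=\mathbb R^s$ in degree one and zero in other degrees. This is the computation of the Harrison homology of a polynomial ring [1], [11, Sec. 4.5].

## 3 A stable model

### 3.1 Information structure, supports, and reference measures

Fix a subfield $k\subset\mathbb R$ and a $k$-vector space $V$ with basis $v_1,v_2,\dots$ For any finite-dimensional $k$-vector space $X$, put $E_X=\operatorname{Hom}_k(X,\mathbb R)$. The continuous sector $\mathbf S_c$ is the poset of finite-dimensional subspaces $X\subset V$. Such an $X$ is a space of linear forms measured together, and $E_X$ is its set of outcomes.

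The discrete sector $\mathbf S_d$ is the poset of partitions $Y$ of $\{0,1\}^{\mathbb N}$ into finitely many nonempty clopen sets, and $E_Y$ is the set of blocks. As in [20], we take the product $\mathbf S=\mathbf S_c\times\mathbf S_d$, with $E_{(X,Y)}=E_X\times E_Y$.

For a subspace $T\subset X$ and $c\in E_T$, the set $E_{X,c}=\{x\in E_X:x|_T=c\}$ is called a *carrier of type $T$*. It is an affine subspace with direction $E_{X/T}$.

For every finite-dimensional $A$ we choose a Lebesgue measure $\lambda_A$ on $E_A$, with unit mass if $A=0$. The reference measure on a carrier of type $T$ is the translate of $\lambda_{X/T}$. For a short exact sequence $A_{01}\to A_{02}\to A_{12}$, Fubini's theorem defines a real number $b$ by

$$\lambda_{A_{01}}\otimes\lambda_{A_{12}}=\exp(b)\,\lambda_{A_{02}}.\tag{3}$$

Together with the logarithmic Jacobians of the isomorphisms in $iS_1$, these numbers form a $2$-cocycle on $\mathbb B$. An element $a\in K_1(k)=k^\times$ is represented by the automorphism $a$ of the line $k$, so the cocycle takes the value $\pm\log|a|$ on it. We denote its class by $b$ as well.

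### 3.2 Probability laws and probabilistic functionals

Let $W$ be the real Schwartz space of $\mathbb R^d$, with the norms

$$\|f\|_N=\max_{|\alpha|\le N}\ \sup_x\,(1+|x|)^N|\partial^\alpha f(x)|.$$

Let $W_+$ be its cone of nonnegative functions; for $d=0$ we have $W=\mathbb R$. The norm of a tuple is the largest norm of its entries.

A *weight of type $T$* on $Z=(X,Y)$ is a pair $(c,f)$, where $c\in E_T$ and $f=(f_y)_{y\in E_Y}$ is a family of measures on $E_{X,c}$ with nonnegative Schwartz densities. Its total mass is $m(f)$. Our *laws* are the weights of mass one. Linear coordinates $E_X\cong E_T\times\mathbb R^d$, in which the first projection is restriction to $T$, identify the weights of type $T$ with $E_T\times W_+^{E_Y}$.

A function $\varphi(c,f)$ on $E_T\times W_+^n$, or on $E_T\times W^n$, is *admissible* if it is Borel, if $\varphi(c,tf)=t\varphi(c,f)$ for $t\ge0$, and if for some $C$ and $N$

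$$|\varphi(c,f)|\le C(1+|c|)^N\|f\|_N.\tag{4}$$

Admissibility does not depend on the coordinates, because $\|f(\cdot+a)\|_N\le(1+|a|)^N\|f\|_N$. By homogeneity, an admissible function of weights is determined by its values on laws.

Let $\mathcal F(Z)$ be the space of families $(\varphi_T)_{T\subset X}$ of admissible functions on the weights of type $T$. We impose no regularity in $T$ or in the observables. When $k$ is countable, these range over countable sets.

Marginalization to $X'\subset X$ replaces $T$ by $T\cap X'$. In adapted coordinates it integrates out some variables, so it preserves admissibility. Conditioning on $X'$ replaces $T$ by $T+X'$. In adapted coordinates, the average over the conditional laws is

$$(X'.\varphi)_T(c,f)=\int\varphi_{T+X'}\big((c,t),f(t,\cdot)\big)\,dt.$$

This is admissible, since $\|f(t,\cdot)\|_N\le(1+|t|)^{-N'}\|f\|_{N+N'}$ for every $N'$. A partition $Y'\le Y$ acts by $(Y'.\varphi)(c,f)=\sum_{y\in E_{Y'}}\varphi(c,f1_y)$. The tower property of conditioning makes $\mathcal F$ a module. The functionals $\varphi_T=a_T\,m(f)$, with $a_T\in\mathbb R$, form a submodule $\mathcal D$: on laws, they depend only on the type.

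The entropy $h(f)=-\int f\log(f/m(f))$ is continuous on $W_+$, by dominated convergence. It is admissible, because

$$-\|f\|_0\le h(f)\le\int f(x)\Big(\frac{|x|^2}2+\frac d2\log2\pi\Big)dx,$$

where the second inequality is Gibbs's. The same holds on $W_+^{E_Y}$, with the counting measure on $E_Y$.

*Remark.* Problem 1 of [20] asks for a class of laws that contains the gaussian mixtures and on which entropy is continuous in total variation. No such class exists on a line. Indeed, $(1-\varepsilon)\mathcal N(0,1)+\varepsilon\,\mathcal N(0,e^{2/\varepsilon})$ tends to $\mathcal N(0,1)$, while by concavity its entropy exceeds that of $\mathcal N(0,1)$ by at least $1$. With the Schwartz topology in place of total variation, our laws meet all the requirements of that problem, and (4) answers Problem 2 for them.

### 3.3 Cochains on flags

We replace the bar resolution by a complex of the kind introduced by Baues and Wirsching [4].

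**Lemma 1.** *For every module $\mathcal G$, the groups $H^\bullet(\mathbf S,\mathcal G)$ are computed by the complex with terms $\prod_{Z_0\le\dots\le Z_n}Z_0.\mathcal G(Z_n)$ and differential $\delta\varphi(Z_0,\dots,Z_{n+1})=\sum_i(-1)^i\varphi(\dots,\widehat{Z_i},\dots)$.*

*Proof.* Let $P[Z_\bullet]$ be the module with value $\mathcal A_ZZ_0$ at $Z\ge Z_n$, and zero elsewhere. Then $\operatorname{Hom}(P[Z_\bullet],\mathcal G)=Z_0.\mathcal G(Z_n)$. This is exact in $\mathcal G$ because $Z_0$ is idempotent, so $P[Z_\bullet]$ is projective. The direct sums of these modules form a complex whose face maps send generator to generator.

Evaluated at $Z$, this is the chain complex of the poset of pairs $(Z',U)$ with $Z'\le U\le Z$, where $(Z',U)\le(Z'',U')$ means $Z'\le Z''$ and $U'=UZ''$. That poset has the greatest element $(Z,Z)$. We therefore have a projective resolution of $\mathbb R$. ∎

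A flag of $\mathbf S$ is a pair of flags. By the Eilenberg–Zilber theorem, $H^\bullet(\mathbf S,\mathcal F)$ is the cohomology of the double complex

$$C^{p,q}=\prod_{X_0\subset\dots\subset X_p}\ \prod_{Y_0\le\dots\le Y_q}(X_0,Y_0).\mathcal F(X_p,Y_q),\qquad\delta=\delta_c+(-1)^p\delta_d.$$

An element of $Z_0.\mathcal F(Z)$ is the same as an admissible functional of the weights under which $Z_0$ is constant. One recovers it from this restriction by conditioning on $Z_0$.

Let $\Sigma$ be the simplicial set whose $p$-simplices are the data $\sigma=(X_0\subset\dots\subset X_p;T)$ with $X_0\subset T\subset X_p$. A monotone map $\theta:[p']\to[p]$ acts by

$$\theta^*\sigma=\big(X_{\theta(0)}\subset\dots\subset X_{\theta(p')};\ (T+X_{\theta(0)})\cap X_{\theta(p')}\big).$$

Then $(C^{p,\bullet},\delta_d)$ is the product of complexes $C^\bullet_\sigma$ indexed by $\sigma\in\Sigma_p$. An element of $C^q_\sigma$ assigns an admissible function on $E_T\times W_+^I$ to each flag $Y_0\le\dots\le Y_q$ and each block $y$ of $Y_0$. Here $I$ is the set of blocks of $Y_q$ contained in $y$.

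For the module $\mathcal D$, the analogue of $C^\bullet_\sigma$ is the cochain complex of the poset $\mathbf S_d$, which has a least element. Hence $H^\bullet(\mathbf S,\mathcal D)$ is the cohomology of $D^\bullet:=C^\bullet(\Sigma;\mathbb R)$.

## 4 Computation of the cohomology

### 4.1 The discrete observables

Fix $\sigma$. Let $L(\sigma)$ be the space of admissible functions on $E_T\times W_+$ that are additive in $f$. We shall show that the cohomology of $C^\bullet_\sigma$ consists of two copies of $L(\sigma)$. We usually omit $c$ from the notation.

For a commutative monoid $M$, let

$$G_q(M)=\bigoplus_{Y_0\le\dots\le Y_q,\ y\in E_{Y_0}}\bar{\mathbb R}[M^I],$$

with $I$ as above. The face $d_i$ omits $Y_i$. The last face adds up the entries of $f\in M^I$ within each block of $Y_{q-1}$. The face $d_0$ replaces $f$ by the formal sum of its restrictions to the blocks of $Y_1$. Thus $C_\sigma^\bullet$ is the admissible dual of $G_\bullet(W_+)$. There is an augmentation $G_0(M)\to M\otimes\mathbb R$.

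**Lemma 2.** *For $M=\mathbb N^s$, the complex $G_\bullet(M)$ is a resolution of $M\otimes\mathbb R$.*

*Proof.* Let $w\in\mathbb N^s$ be the sum of the entries of $f$, and filter by $|w|=w_1+\dots+w_s$. The associated graded complex splits according to $w\neq0$.

Let $\Pi_w$ be the poset of pairs $(Y,f)$, where $f:E_Y\to M$ has sum $w$. Here $(Y,f)\le(Y',f')$ means that $Y\le Y'$ and $f'$ pushes forward to $f$. Let $\Pi'_w$ be the subposet where $f$ is not concentrated on one block. The summand indexed by $w$ is the relative chain complex of $(\Pi_w,\Pi'_w)$. The poset $\Pi_w$ has a least element. If $|w|=1$, then $\Pi'_w$ is empty, and we obtain one copy of $\mathbb R$ in degree zero. These copies map isomorphically onto $M\otimes\mathbb R$.

It remains to prove acyclicity for $|w|\ge2$. The summand for $w$ is the space of coinvariants, under $\prod_i\mathfrak S_{w_i}$, of the summand for $(1,\dots,1)\in\mathbb N^{|w|}$. So we may assume that $w=(1,\dots,1)$ and $s\ge2$, and view $f$ as a map $\{1,\dots,s\}\to E_Y$.

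A finite subposet of $\Pi_w'$ involves only finitely many coordinates of $\{0,1\}^{\mathbb N}$. Let $Y''$ be the partition defined by another coordinate, and let $g:\{1,\dots,s\}\to E_{Y''}$ be nonconstant. The inequalities $(Y,f)\le(YY'',(f,g))\ge(Y'',g)$ contract the subposet inside $\Pi'_w$. Hence $\Pi'_w$ is contractible. ∎

Regard $\bar{\mathbb R}[M^n]$ as a functor on finitely generated free commutative monoids. By Yoneda's lemma it is projective, and every natural map $\bar{\mathbb R}[M^n]\to\bar{\mathbb R}[M^{n'}]$ is a finite linear combination of matrices with entries in $\mathbb N$. Such *universal formulas* make sense for every commutative monoid, and they preserve admissibility.

Both $G_\bullet$ and $eB_{\bullet+1}$ are projective resolutions of $M\mapsto M\otimes\mathbb R$. They are therefore homotopy equivalent through universal formulas. Writing $B^n(W_+)$ and $B^n(W)$ for the admissible bar cochains, we get

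$$H^q(C^\bullet_\sigma)\cong H^{q+1}(eB^\bullet(W_+)).\tag{5}$$

Fix a partition $Y^*$ with two blocks. We may choose the equivalence so that it extends the following chain map in the two lowest degrees:

$$[f]\mapsto(\top;f),\qquad[f|g]\mapsto(\top\le Y^*;f,g)-(\top\le Y^*;f,0)-(\top\le Y^*;0,g).\tag{6}$$

We compute the right side of (5) by passing from a line to $W$, and then to $W_+$.

**Lemma 3.** *Let $\Theta$ be a measurable space. Consider the bar complex of the group $\mathbb R$ formed by the measurable functions $\varphi(\vartheta,t)$ on $\Theta\times\mathbb R^n$ that are positively homogeneous of degree one in $t$ and satisfy $|\varphi|\le C|t|$ uniformly in $\vartheta$. Its cocycles of degree $n\ge3$ are coboundaries. So are its $2$-cocycles that vanish on the diagonal $t_1=t_2$.*

*Proof.* All bounds are uniform in $\vartheta$. Let $U^n$ be the space of measurable functions of $(\vartheta,x_0,\dots,x_n)$ with polynomial growth in $x$. With the differential that omits one $x_i$ at a time, $U^\bullet$ is exact in positive degrees: insert the vertex $0$.

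Let $\mathsf t$ translate all the $x_i$ by $1$. Then $\mathsf t-1$ is surjective on $U^n$. To solve $\mathsf t\zeta-\zeta=\eta$, put $\zeta=0$ for $0\le x_0<1$ and extend by the equation; the growth remains polynomial. By the long exact sequence, $\ker(\mathsf t-1)$ is exact in degrees $\ge2$.

Averaging over translations by $[0,1]$ retracts this kernel onto the invariant cochains. In the variables $t_i=x_i-x_{i-1}$, these are the bar cochains of polynomial growth. Subtracting the value at $t=0$ retracts further onto the complex $U_0^\bullet$ of those that vanish at $0$. So $H^n(U_0^\bullet)=0$ for $n\ge2$.

Now let $\mathsf s\varphi(t)=\varphi(2t)/2$. The map $\mathsf s-1$ is surjective on $U_0^n$. Indeed, put $\zeta=0$ at $0$ and for $1\le|t|<2$, and extend by $\zeta(2t)=2\zeta(t)+2\eta(t)$. Then $\zeta$ is bounded near $0$ and grows polynomially. So $\ker(\mathsf s-1)$ is exact in degrees $\ge3$. Its elements are $O(|t|)$, and $\varphi\mapsto\int_0^12^{-u}\varphi(2^ut)\,du$ retracts it onto the complex of the statement. This proves the first claim.

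For $n=2$, write $\varphi=\delta\psi$ with $\psi\in U_0^1$. Then $0=\varphi(t,t)=2\psi(t)-\psi(2t)$, so $\psi\in\ker(\mathsf s-1)$. Apply the same retraction to $\psi$. ∎

**Lemma 4.** *Let $\varphi\in eB^n(W)$ be a cocycle. Suppose that $n\ge3$, or that $n=2$ and $\varphi(f,f)=0$ for all $f$. Then $\varphi$ is an admissible coboundary.*

*Proof.* Consider two natural chain maps $eB_\bullet(M\times M)\to eB_\bullet(M)$: the one induced by addition, and the sum of those induced by the two projections. They agree on $H_1$. The source consists of projective functors and the target is a resolution, so they are homotopic through universal formulas. Hence there is an admissible $(n-1)$-cochain $\chi$ of $W\times W$ such that

$$\varphi(f+g)-\varphi(f)-\varphi(g)=\delta\chi(f,g),\qquad f,g\in W^n.\tag{7}$$

Let $w_0,w_1,\dots$ be the Hermite basis of $W$, ordered by degree; for $d=0$ it has one element. Let $\pi_jf=a_j(f)w_j$ be the associated projections, and put $r_j=\mathrm{id}-\pi_0-\dots-\pi_j$. The coefficients $a_j$ identify $W$ topologically with the rapidly decreasing sequences [13, Appendix to Sec. V.3]. Therefore, for each $N$ there are $C$ and $N'$ with

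$$\|\pi_jf\|_N+\|r_jf\|_N\le C(1+j)^{-2}\|f\|_{N'}.\tag{8}$$

Apply (7) to the pairs $(\pi_jf,r_jf)$ and sum over $j$. By (4) and (8), the series converge absolutely to admissible functions, and $\varphi(r_jf)\to0$. We obtain

$$\varphi=\sum_j\varphi\circ\pi_j+\delta\sum_j\chi\circ(\pi_j,r_j).$$

Let $N$ be an exponent for which $\varphi$ satisfies (4), and put

$$\varphi_j(c,t)=\frac{\varphi(c,t_1w_j,\dots,t_nw_j)}{(1+|c|)^N\|w_j\|_N}.$$

Lemma 3 with $\Theta=E_T\times\mathbb N$ gives $\varphi_j=\delta\psi_j$, where $|\psi_j(c,t)|\le C|t|$ uniformly in $c$ and $j$. The cochain $\sum_j(1+|c|)^N\|w_j\|_N\,\psi_j(c,a_j(f))$ is admissible by (8). Its coboundary is $\sum_j\varphi\circ\pi_j$. ∎

To pass to the cone we need majorants. Let $(\xi_j)_{j\in\mathbb Z^d}$ be a smooth partition of unity formed by the integer translates of one nonnegative compactly supported function. Put

$$f^\sharp=\sum_j\Big(\sup_{\operatorname{supp}\xi_j}|f|\Big)\xi_j.$$

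The map $f\mapsto f^\sharp$ is positively homogeneous, $f^\sharp\ge|f|$, and $\|f^\sharp-g^\sharp\|_N\le C_N\|f-g\|_N$. Writing $f=f^\sharp-(f^\sharp-f)$ shows that $W=W_+-W_+$. It also shows that, for $\ell\in L(\sigma)$, each $\ell(c,\cdot)$ extends to a continuous linear form on $W$.

**Lemma 5.** *Restriction $B^\bullet(W)\to B^\bullet(W_+)$ is surjective in cohomology.*

*Proof.* Setting $f_i=x_i-x_{i-1}$, view cochains of $W$ as translation-invariant functions of $x=(x_0,\dots,x_n)\in W^{n+1}$. Cochains of $W_+$ are such functions on the increasing tuples $x_0\le\dots\le x_n$.

Call $u:W^{n+1}\to W$ an *operation* if it is Borel, commutes with translations and positive dilations, and satisfies $\|u(x)-x_0\|_N\le C_N\max_i\|x_i-x_0\|_N$ for all $N$. Any finite family of operations $u_i$ is bounded above by another operation, namely $x_0+\sum_i(u_i-x_0)^\sharp$.

For a chain $z$, let $(z,u)$ be the chain obtained by appending $u$ as last vertex. Define inductively

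$$\mu_0=\mathrm{id},\qquad\mu_n x=(-1)^n(\mu_{n-1}\partial x,\,u(x)),$$

where $u$ is an operation that bounds all the vertices of $\mu_{n-1}\partial x$. This is a chain map from arbitrary tuples to increasing ones. For increasing $x$, define likewise

$$\gamma_0=0,\qquad\gamma_nx=(-1)^{n+1}(x-\mu_nx-\gamma_{n-1}\partial x,\,u'(x)),$$

where $u'$ bounds all the vertices that occur. Then $\mathrm{id}-\mu=\partial\gamma+\gamma\partial$ on increasing tuples.

Both $\mu_n$ and $\gamma_n$ are finite sums of tuples of operations, so they preserve admissibility. If $\varphi$ is a cocycle of $W_+$, then $\varphi\circ\mu$ is a cocycle of $W$ whose restriction is cohomologous to $\varphi$. ∎

For $\varphi\in C^1_\sigma$, let $\varphi^*$ be its component at the flag $\top\le Y^*$, and set

$$\kappa\varphi(f)=\varphi^*(f,f)-\varphi^*(f,0)-\varphi^*(0,f).$$

In probabilistic terms, $\kappa$ evaluates $\varphi$ on an independent fair coin.

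**Proposition 6.** *Evaluation at $\top$ gives an isomorphism $H^0(C^\bullet_\sigma)\cong L(\sigma)$, and $\kappa$ gives an isomorphism $H^1(C^\bullet_\sigma)\cong L(\sigma)$. For $q\ge2$, $H^q(C^\bullet_\sigma)=0$.*

*Proof.* We use (5) and (6). The $1$-cocycles of $B^\bullet(W_+)$ are the additive functions, which settles $q=0$.

By Lemma 5, and since restriction commutes with $e$, every class of $eB^\bullet(W_+)$ comes from a cocycle of $eB^\bullet(W)$. Lemma 4 then settles $q\ge2$.

For $q=1$, the map $\kappa$ corresponds to the restriction of a symmetric $2$-cocycle $\varphi$ to the diagonal. Symmetry and the cocycle identity give

$$\varphi(f,f)+\varphi(g,g)+\varphi(2f,2g)=\varphi(f+g,f+g)+2\varphi(f,g).$$

By homogeneity, $f\mapsto\varphi(f,f)$ is therefore additive, and it vanishes for coboundaries. Suppose that it vanishes on $W_+$. We may assume that $\varphi$ is a symmetric cocycle of $W$. Then $\varphi(f,f)=0$ on $W=W_+-W_+$, and Lemma 4 applies. This proves injectivity.

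For surjectivity, let $\ell\in L(\sigma)$ satisfy (4) with exponent $N$, and put $\psi(f)=\ell(f)\log\|f\|_N$, with $\psi(0)=0$. With $r=\|f\|_N+\|g\|_N$, the symmetric cocycle $\delta\psi$ is

$$\delta\psi(f,g)=\ell(f)\log\frac{\|f\|_N}r+\ell(g)\log\frac{\|g\|_N}r-\ell(f+g)\log\frac{\|f+g\|_N}r.$$

It is homogeneous, and it satisfies (4) because $t\log t$ is bounded on $[0,1]$. Finally, $\delta\psi(f,f)=-2\log2\cdot\ell(f)$. ∎

### 4.2 The continuous observables

Marginalization and conditioning define maps $L(\theta^*\sigma)\to L(\sigma)$. We obtain a complex $L^p=\prod_{\sigma\in\Sigma_p}L(\sigma)$, which contains $D^\bullet$ as the multiples of the mass $m$. The two isomorphisms of Proposition 6 commute with $\delta_c$, so they identify each nonzero row of $H(C^{\bullet,\bullet},\delta_d)$ with $L^\bullet$.

To $\sigma\in\Sigma_p$ we associate the object $\omega(\sigma)$ of $iS_p$ given by

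$$A_{ij}=X_j/\big((T+X_i)\cap X_j\big),$$

with all zero spaces identified. By the modular law, $\omega$ is a simplicial map. The space $E_{A_{ij}}$ is the direction of the conditional law of $X_j$ given $X_i$.

**Proposition 7.** *The map $\omega$ and the inclusion $D^\bullet\subset L^\bullet$ induce isomorphisms*

$$H^\bullet(\mathbb B;\mathbb R)\cong H^\bullet(D^\bullet)\cong H^\bullet(L^\bullet).$$

*Proof.* **Step 1: an order on simplices.** For $\sigma,\sigma'\in\Sigma_p$, write $\sigma\le\sigma'$ if

$$X_i\subset X'_i\subset T'+X_i\ \text{ for all } i,\qquad T=T'\cap X_p.$$

Equivalently, the inclusions induce an isomorphism from the flag $((T+X_i)/T)_i$ to the flag $((T'+X'_i)/T')_i$. The modular law shows that the maps $\theta^*$ are monotone. So $\Sigma$ is a simplicial poset, and $\omega$ is a simplicial functor to $iS_\bullet$.

If $\sigma\le\sigma'$, each carrier of $\sigma'$ projects bijectively onto a carrier of $\sigma$, and marginalization gives $L(\sigma)\to L(\sigma')$. On a carrier of $\sigma'$, the observables $X_i$ and $X'_i$ determine each other. Hence these maps commute with the simplicial ones. We obtain a double complex

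$$L^{p,r}=\prod_{\sigma^0\le\dots\le\sigma^r\text{ in }\Sigma_p}L(\sigma^r),$$

and a subcomplex $D^{p,r}$ with constant coefficients.

**Step 2: the order does not change the cohomology.** Fix $r$, and let $\Sigma^{(r)}$ be the simplicial set of chains $\sigma^0\le\dots\le\sigma^r$. It maps to $\Sigma$ by the last element, and the constant chains give a section.

For a monotone $\alpha:[p]\to[1]$, modify each $\sigma^j$ as follows. Keep $X^j_i$ if $\alpha(i)=0$, and replace it by $X^r_i$ if $\alpha(i)=1$. As new type, take the intersection of $T^r$ with the last space of the new flag. The result is again a chain with last element $\sigma^r$.

This construction commutes with the maps $\theta^*$. That is clear for the flags, and a simplex lying below a given one is determined by its flag. So we have a simplicial homotopy, over $\Sigma$, between the identity of $\Sigma^{(r)}$ and its retraction onto the constant chains.

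The coefficients are pulled back from $\Sigma$. Therefore restriction $L^{\bullet,r}\to L^\bullet$ is a quasi-isomorphism for each $r$, and so is $\operatorname{Tot}L^{\bullet,\bullet}\to L^\bullet$. The same holds for $D$.

It now suffices to prove, for each fixed $p$, that

$$H^\bullet(iS_p;\mathbb R)\to H^\bullet(\Sigma_p;\mathbb R)\to H^\bullet(\Sigma_p;L)\tag{9}$$

are isomorphisms, where $\Sigma_p$ is regarded as a poset.

**Step 3: presentations of a flag.** Fix a flag $A=(0=A_0\subset\dots\subset A_p)$. A *presentation* of $A$ is a flag $X_0\subset\dots\subset X_p$ in $V$ with a linear map $q:X_p\to A_p$ such that $q(X_i)=A_i$. Presentations form a poset $P$ under extension. Setting $T=\ker q$ exhibits its nerve as a principal $\operatorname{Aut}(A)$-covering of the part of $\Sigma_p$ that lies over the component of $A$.

By the Cartan–Leray spectral sequence, (9) will follow from this claim: *the cohomology of $P$, with coefficients in $\mathbb R$ or in $L$, consists only of the constants in degree zero.*

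Let $P_n$ be the subposet where $X_p\subset\langle v_1,\dots,v_n\rangle$, and let $d=\dim A_p$. Choose a presentation $\tau$ on $\langle v_{n+1},\dots,v_{n+d}\rangle$ whose map $q$ is bijective. For $\sigma\in P_n$ we have

$$\sigma\le\sigma\oplus\tau\ge\tau\qquad\text{in }P_{n+d}.\tag{10}$$

We shall construct maps $\mathrm{Av}:L(\sigma\oplus\tau)\to L(\sigma)$, natural in $\sigma\in P_n$, which are the identity on $L(\sigma)$ and send $L(\tau)$ to $\mathbb R\,m$. In probabilistic terms, they observe the variable through an independent additive noise and condition on the result.

Use $q$ to identify the direction of every carrier with $E_{A_p}$, and use $\lambda_{A_p}$ for all densities and integrals. The carriers of $\sigma\oplus\tau$ are the graphs

$$\Gamma_x=\{(x+u,u):u\in E_{A_p}\},\qquad x\in E_{X_p}.$$

Fix a Schwartz probability density $g$ on $E_{A_p}$. For $\ell\in L(\sigma\oplus\tau)$ and a density $f$ on the carrier $E_{X_p,c}$, put

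$$\mathrm{Av}\,\ell(c,f)=\int_{E_{X_p,c}}\ell\big(\Gamma_x,\ u\mapsto f(x+u)g(u)\big)\,dx.$$

In coordinates $x=(c,t)$, the inequality $1+|t|\le(1+|t+u|)(1+|u|)$ gives

$$\|f(t+\cdot)\,g\|_N\le C_{N,N'}(1+|t|)^{-N'}\|f\|_{N+N'}\qquad\text{for every }N'.$$

Hence $\mathrm{Av}\,\ell$ belongs to $L(\sigma)$. Naturality holds because, for $\sigma\le\sigma'$, the projection of carriers preserves all the data in the formula.

Elements of $L(\sigma)$ and $L(\tau)$ are continuous linear forms in the density, so they commute with integrals that converge in $W$. If $\ell$ comes from $L(\sigma)$, then

$$\mathrm{Av}\,\ell(f)=\ell\Big(\int f\,g(\cdot-x)\,dx\Big)=\ell(f).$$

If $\ell$ comes from $L(\tau)$, then

$$\mathrm{Av}\,\ell(f)=\ell\Big(\int f(x+\cdot)\,g\,dx\Big)=\ell(g)\,m(f).$$

These are the required properties.

Comparable monotone maps induce the same map in cohomology, once the coefficients are pushed forward to those of the larger map. By (10), the inclusion, the map $\sigma\mapsto\sigma\oplus\tau$ and the constant map $\tau$ thus induce the same homomorphism

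$$H^\bullet(P_{n+d};L)\to H^\bullet\big(P_n;\ \sigma\mapsto L(\sigma\oplus\tau)\big).$$

Compose with $\mathrm{Av}$. The inclusion then gives the restriction $H^\bullet(P_{n+d};L)\to H^\bullet(P_n;L)$. The constant map gives zero in positive degrees, and constants in degree zero.

The cochain complex of $P$ is the limit of the surjective tower of those of the $P_n$. In Milnor's exact sequence, what we have just proved makes the $\lim^1$ terms vanish and leaves only the constants. This proves the claim for $L$. For $\mathbb R$ the argument is the same, with $\mathrm{Av}=\mathrm{id}$. ∎

### 4.3 Entropy and main result

Let $\widetilde K_1(k)$ be the kernel of $\log|\cdot|:k^\times\otimes\mathbb R\to\mathbb R$. For $n\ne1$, put $\widetilde K_n(k)=K_n(k)\otimes\mathbb R$.

**Theorem 8.** *Let $k$ be a subfield of $\mathbb R$, and let $\mathbf S$, $\mathcal F$ and $\mathcal D$ be as in Section 3. Then $H^\bullet(\mathbf S,\mathcal D)\cong H^\bullet(\mathbb B;\mathbb R)$, and for every $n$ the inclusion $\mathcal D\subset\mathcal F$ induces an exact sequence*

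$$0\to H^{n-2}(\mathbb B;\mathbb R)\xrightarrow{\ \cup\,b\ }H^n(\mathbb B;\mathbb R)\to H^n(\mathbf S,\mathcal F)\to0.$$

*Consequently, $H^\bullet(\mathbf S,\mathcal F)$ is the graded dual of $\operatorname{Sym}\big(\bigoplus_{n\ge0}\widetilde K_n(k)[n+1]\big)$.*

*Proof.* The first assertion follows from Proposition 7 and Section 3.3. We also write $b\in D^2$ for the pullback of the cocycle (3) by $\omega$.

Let $h(X_j|X_i)$ be the conditional differential entropy with respect to $\lambda_{A_{ij}}$, and let $H(Y|X)$ be the conditional Shannon entropy. Both are admissible, by Section 3.2. The chain rule and (3) give

$$h(X_2|X_1)-h(X_2|X_0)+h(X_1|X_0)=b(X_0\subset X_1\subset X_2;T).\tag{11}$$

For $\beta\in D^p$, define a cochain $\beta\cup h$ of total degree $p+1$ by its two components

$$(\beta\cup h)^{p+1,0}=\beta(d_{p+1}\sigma)\,h(X_{p+1}|X_p),\qquad(\beta\cup h)^{p,1}=\beta(\sigma)\,H(Y_1|X_p).$$

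They are evaluated on laws under which $X_0$ and $Y_0$ are constant. We claim that

$$\delta(\beta\cup h)=\delta\beta\cup h+(-1)^p\beta\cup b.\tag{12}$$

In bidegree $(p+2,0)$ this is the Leibniz rule together with (11). In bidegree $(p,2)$ it is Shannon's chain rule. In bidegree $(p+1,1)$, the left side is

$$\delta\beta(\sigma)\,H(Y_1|X_{p+1})+(-1)^{p+1}\beta(d_{p+1}\sigma)\,J,$$

where

$$J=H(Y_1|X_p)-H(Y_1|X_{p+1})+h(X_{p+1}|X_p,Y_1)-h(X_{p+1}|X_p).$$

We have $J=0$, by the symmetry of the mutual information of $Y_1$ and $X_{p+1}$ given $X_p$. This proves (12).

Let $\mathcal C^\bullet$ be the mapping cone of multiplication by $b$, written as $\mathcal C^n=D^n\oplus D^{n-1}\epsilon$ with

$$d(\alpha+\beta\epsilon)=\delta\alpha+(-1)^{n-1}\beta\cup b+(\delta\beta)\epsilon.$$

By (12), the formula $\Psi(\alpha+\beta\epsilon)=\alpha\,m+\beta\cup h$ defines a chain map $\Psi:\mathcal C^\bullet\to\operatorname{Tot}C^{\bullet,\bullet}$.

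Filter $\mathcal C^\bullet$ by the degree in $D^\bullet$, and the target by $p$. The first page of the spectral sequence of $\mathcal C^\bullet$ has two rows, both equal to $D^\bullet$. By Proposition 6, that of the target has two rows, both equal to $L^\bullet$. On row $0$, $\Psi$ is the inclusion. On row $1$ it is $2\log2$ times the inclusion, because a fair coin has entropy $\log 2$ and so $\kappa\big(\beta\,H(Y_1|X_p)\big)=2\log2\cdot\beta\,m$.

By Proposition 7, $\Psi$ is an isomorphism on the second page. Both spectral sequences lie in the first quadrant, so $\Psi$ is a quasi-isomorphism. We obtain a long exact sequence

$$\cdots\to H^{n-2}(\mathbb B;\mathbb R)\xrightarrow{\pm\cup b}H^n(\mathbb B;\mathbb R)\to H^n(\mathbf S,\mathcal F)\to H^{n-1}(\mathbb B;\mathbb R)\xrightarrow{\pm\cup b}\cdots$$

It remains to see that multiplication by $b$ is injective. In (2), the only generator of degree one has square zero. Hence $H_2(\mathbb B;\mathbb R)=k^\times\otimes\mathbb R$, and $b$ is primitive. The transpose of multiplication by $b$ is therefore the derivation of (2) that equals $\pm\log|\cdot|$ on $k^\times\otimes\mathbb R$ and vanishes on the other generators.

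Since $\log2\ne0$, we can write $k^\times\otimes\mathbb R=\mathbb Rt\oplus\widetilde K_1(k)$ so that this derivation is $\partial/\partial t$. It is surjective, and its kernel is $\operatorname{Sym}\big(\bigoplus_n\widetilde K_n(k)[n+1]\big)$. Dualizing concludes the proof. ∎

In low degrees, the theorem characterizes the two information measures of [20].

**Corollary 9.** *In the model of Section 3:*

1. *$H^1(\mathbf S,\mathcal F)$ is spanned by the dimension of the carrier.*
2. *$H^2(\mathbf S,\mathcal F)\cong\operatorname{Hom}(k^\times,\mathbb R)/\mathbb R\log|\cdot|$.*
3. *$H^n(\mathbf S,\mathcal F/\mathcal D)\cong H^{n-1}(\mathbb B;\mathbb R)$ for every $n$. In particular, if a family $\Phi_Z\in\mathcal F(Z)$ satisfies the chain rule (1) up to an error that depends only on the observables and on the type of the law, then it is a constant multiple of the entropy plus a family in $\mathcal D$.*

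*Proof.* The first two statements are Theorem 8 in degrees one and two. The isomorphism in the third follows from Theorem 8 and the long exact sequence of $0\to\mathcal D\to\mathcal F\to\mathcal F/\mathcal D\to0$. In particular, $H^1(\mathbf S,\mathcal F/\mathcal D)$ is a line. The entropy satisfies (1) up to a logarithmic Jacobian and does not belong to $\mathcal D$, so it spans this line. ∎

Thus the conclusion of the main theorem of [20] holds here without conjectural assumptions, and the coefficient of the entropy in it is zero. The reason can be seen directly. For a law carried by a line $x_2=ax_1$ with $a\neq0$, equation (1) forces a cocycle to take the same value on the two coordinates. Their differential entropies, however, differ by $\log|a|$. The class $b$ records this defect.

**Corollary 10.** *In the model of Section 3, let $\beta_{2j}\in H^{2j}(\mathbb B;\mathbb R)$ be the class of the Borel regulator $K_{2j-1}(k)\to K_{2j-1}(\mathbb C)\to\mathbb R$.*

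1. *For every $k\subset\mathbb R$, including $k=\mathbb R$, the free graded-commutative algebra $\Lambda[\dim]\otimes\mathbb R[\beta_6,\beta_{10},\beta_{14},\dots]$ injects into $H^\bullet(\mathbf S,\mathcal F)$.*
2. *If $k$ is a number field, then*

$$H^\bullet(\mathbf S,\mathcal F)\cong\Lambda[\dim]\otimes\operatorname{Sym}\big(\widetilde K_1(k)[2]\big)^\vee\otimes\mathcal R,$$

*where $\vee$ denotes the graded dual. Here $\mathcal R$ is a polynomial algebra on the Borel regulators of the archimedean places. It has $r_2$ generators in each degree $4,8,12,\dots$ and $r_1+r_2$ generators in each degree $6,10,14,\dots$*

*Proof.* By Borel's theorem, the regulator is nonzero on $K_{2j-1}(\mathbb Q)$ for odd $j\ge3$, hence also on $K_{2j-1}(k)$. In characteristic zero, linearly independent linear forms on the generators of a primitively generated free graded-commutative algebra generate a free subalgebra of its dual. With Theorem 8, this gives the first statement. The second follows from Theorem 8 and the ranks recalled in Section 2. ∎

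Goncharov [9] expresses the regulator on $K_{2j-1}$ through the Grassmannian $j$-logarithm, which for $j=2$ is the Bloch–Wigner dilogarithm. So the logarithm is the only regulator that a probabilistic functional of $\mathcal F$ can trivialize, and entropy is the functional that does it. The proof uses both the discrete observables and the absence of a bound on the dimension. We make no claim about structures that lack one of these.
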